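\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\SS{\mathbb{S}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cY{\mathcal{Y}}
\def\eps{\epsilon}
\def\ii{\sqrt{-1}\,}

\numberwithin{equation}{section}

\title[Scaling limit for harmonic ensembles]
{An elementary proof of the scaling limit \\ for harmonic ensembles on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The harmonic ensemble is the determinantal point process on $\SS^d$ given by
the spherical harmonics of degree at most $n$. Katori and Shirai proved that,
magnified by the factor $n$ around a point, it converges weakly to the
determinantal point process on $\R^d$ with the Paley--Wiener kernel of the unit
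ball. We give a short proof for every $d\ge1$ which uses no orthogonal
polynomials and no asymptotics of special functions. One application of the
divergence theorem shows that the kernel is an integral over the unit ball
already for finite $n$, and the theorem then follows from $(1+a/n)^n\to e^a$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The eigenvalues of a Haar distributed unitary matrix of size $2n+1$ form a
determinantal point process (DPP) on the circle. Its kernel with respect to arc
length, at two points separated by an angle $\theta$, can be written as
\[
\frac{\sin[(n+1/2)\theta]}{2\pi\sin(\theta/2)}
=\frac{\sin[(n+1)\theta]+\sin(n\theta)}{2\pi\sin\theta}
=\sum_{m=n-1}^{n}\frac{m+1}{4\pi}
\int_{-1}^{1}(\cos\theta+\ii s\sin\theta)^m\,ds .
\]
Put $\theta=r/n$ and divide by $n$. Both integrands tend to $e^{\ii sr}$, and
the sinc kernel $\sin r/(\pi r)$ appears.

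On $\SS^d$ the corresponding process is the \textit{harmonic ensemble}
(cf.~\cite{BMOC16}), the DPP given by the spherical harmonics of degree at most
$n$. Katori and Shirai \cite[Theorem 5.2]{KS20} showed that, after pulling back
to a tangent space and dilating by $n$, it converges in law to the DPP on $\R^d$
with kernel
\begin{equation}\label{eq:limit}
K^{(d)}(x,y)=\frac{1}{(2\pi)^d}\int_B e^{\ii s\cdot(x-y)}\,ds
=\frac{J_{d/2}(|x-y|)}{(2\pi|x-y|)^{d/2}} .
\end{equation}
Here $B$ is the unit ball of $\R^d$, the last expression is extended by
continuity to $x=y$, and
\begin{equation}\label{eq:bessel}
J_\alpha(r)=\sum_{k\ge0}\frac{(-1)^k(r/2)^{2k+\alpha}}{k!\,\Gamma(k+\alpha+1)} .
\end{equation}
In this note we prove their theorem (Theorem~\ref{thm:main} below) by showing
that the computation on the circle works in every dimension, with $[-1,1]$
replaced by $B$.

The proof in \cite{KS20} (see also \cite{KS22a}) expresses the kernel of each
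degree by a Gegenbauer polynomial, sums over the degrees by a recurrence,
passes to a Jacobi polynomial by a contiguous relation, and then quotes the
Mehler--Heine formula \cite[Theorem 8.1.1]{Sz}. The extension to compact
manifolds \cite{KS22b} rests on the off-diagonal Weyl law \cite{H68,CH15}.
Recently Huang \cite{Hu26} obtained Paley--Wiener limits for polynomial kernels
on symmetric convex bodies, using extremal functions, compactness and wave
packets; according to its introduction, an appendix of that paper develops an
analogue for spherical harmonics.

None of these tools is needed here. Instead of treating one harmonic degree at
a time, we work with the space of \textit{all} homogeneous polynomials of degree
$m$. Its reproducing kernel can be written down and verified in a few lines
(Proposition~\ref{prp:ball}), and the kernel of the harmonic ensemble is the sum
of the two cases $m=n-1$ and $m=n$. The only fact about spherical harmonics that
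enters is the orthogonal decomposition of polynomials into harmonic ones.

The contribution is this direct verification, not the formula itself, which
also follows by combining a Gegenbauer identity in \cite{KS20} with Laplace's
integral (Remark~\ref{rem:laplace}). Building harmonic polynomials from powers
of isotropic linear forms is classical (see \cite{DSW17} for kernel formulas of
this type). So is the passage to the limit in an integral of Laplace type, which
is a standard way of proving Mehler's formula for Legendre polynomials.

Sections~\ref{sec:DPP} and~\ref{sec:harmonics} contain the standard background
on DPPs and spherical harmonics. The kernel is computed in
Section~\ref{sec:ensemble}, and the limit is taken in Section~\ref{sec:limit}.

\section{Determinantal point processes}\label{sec:DPP}

Let $\lambda$ be a Radon measure on $\R^d$ or $\SS^d$, and let $L$ be a
Hermitian positive semidefinite kernel. A point process is a DPP associated
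with $L$ and $\lambda$ if its correlation functions with respect to $\lambda$
are
\[
\rho_k(x_1,\dots,x_k)=\det\big(L(x_i,x_j)\big)_{i,j=1}^k,\qquad k\ge1 .
\]
Such a process exists, and is unique in law, when $L$ is the continuous kernel
of an orthogonal projection on $L^2(\lambda)$ \cite{S00,ST03}. This applies to
the Fourier integral in \eqref{eq:limit}, since it is the kernel of the Fourier
multiplier $\mathbf{1}_B$.

Weak convergence of point processes refers to the vague topology on
configurations. It is equivalent to convergence of the Laplace functionals
$E\exp(-\sum_j f(x_j))$ for all continuous $f\ge0$ with compact support
\cite{K86}. We recall the usual criterion for DPPs
(cf.~\cite[Proposition 3.10]{ST03}).

\begin{lmm}\label{lem:conv}
Consider DPPs on $\R^d$ associated with kernels $L_n$ and $L$ and with Lebesgue
measure. If $L$ is continuous and $L_n\to L$ uniformly on compact sets, then the
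DPP with kernel $L_n$ converges weakly to the DPP with kernel $L$.
\end{lmm}

\begin{proof}
Put $g=1-e^{-f}$. Expanding $\prod_j(1-g(x_j))$ gives the Laplace functional for
$L_n$ as
\[
1+\sum_{k\ge1}\frac{(-1)^k}{k!}\int_{(\R^d)^k}
\det\big(L_n(x_i,x_j)\big)_{i,j=1}^k\prod_{i=1}^k g(x_i)\,dx_1\cdots dx_k ,
\]
and likewise for $L$. For large $n$, the diagonals of $L_n$ and $L$ are bounded
by a constant $M$ on the support of $g$. By Hadamard's inequality, the $k$-th
term is then at most $(M\|g\|_1)^k/k!$ in absolute value. This justifies the
expansion and allows us to let $n\to\infty$ term by term.
\end{proof}

\section{Spherical harmonics on $\SS^d$}\label{sec:harmonics}

Fix $d\ge1$. Let $\sigma$ be the surface measure on $\SS^d\subset\R^{d+1}$, and
let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\sigma)$. We write
$\omega_d=\sigma(\SS^d)$ and $V_d$ for the volume of $B$. By the duplication
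formula for the Gamma function,
\begin{equation}\label{eq:const}
\omega_dV_d=\frac{2\pi^{(d+1)/2}}{\Gamma((d+1)/2)}\cdot
\frac{\pi^{d/2}}{\Gamma(d/2+1)}=\frac{2(2\pi)^d}{d!}.
\end{equation}

Let $\cP_m$ consist of the restrictions to $\SS^d$ of the complex homogeneous
polynomials of degree $m$ on $\R^{d+1}$, with $\cP_m=\{0\}$ for $m<0$. A
homogeneous polynomial is determined by its restriction, so
$\dim\cP_m=\binom{m+d}{d}$ for $m\ge0$. The harmonic polynomials give the
subspace $\cY_m\subset\cP_m$ of spherical harmonics of degree $m$. The next
lemma is textbook material \cite[Chapter 5]{ABR}.

\begin{lmm}\label{lem:dec}
The spaces $\cY_\ell$ are mutually orthogonal, and
$\cP_m=\cY_m\oplus\cY_{m-2}\oplus\cY_{m-4}\oplus\cdots$.
\end{lmm}

\begin{proof}
If $g$ and $h$ are harmonic and homogeneous of degrees $k$ and $\ell$, Green's
identity on the unit ball of $\R^{d+1}$ reads $(k-\ell)\langle g,h\rangle=0$.
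Next, give the polynomials the inner product in which the monomials
$u^\alpha/\sqrt{\alpha!}$ are orthonormal. The Laplacian is then adjoint to
multiplication by $|u|^2$, so in each degree the harmonic polynomials form the
orthogonal complement of the multiples of $|u|^2$. Hence
$\cP_m=\cY_m+\cP_{m-2}$, and we conclude by induction.
\end{proof}

Let $R_m(u,v)=\sum_j f_j(u)\overline{f_j(v)}$, where $\{f_j\}$ is any
orthonormal basis of $\cP_m$. This is the reproducing kernel:
$\langle p,R_m(\cdot,v)\rangle=p(v)$ for $p\in\cP_m$. As $\cP_m$ and $\sigma$
are invariant under $O(d+1)$, so is $R_m$. In particular $R_m(u,u)$ is constant,
and integration over the sphere gives
\begin{equation}\label{eq:diag}
R_m(u,u)=\frac{1}{\omega_d}\binom{m+d}{d}.
\end{equation}

\section{Harmonic ensembles on $\SS^d$}\label{sec:ensemble}

For $n\ge1$, let $K_n$ be the reproducing kernel of
$\cY_0\oplus\dots\oplus\cY_n$ in $L^2(\sigma)$. The harmonic ensemble $\xi_n$ is
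the DPP associated with $K_n$ and $\sigma$. (In \cite{KS20} the same process is
described by the pair $\omega_dK_n$ and $\sigma/\omega_d$.) Sorting the degrees
by parity, we see from Lemma~\ref{lem:dec} that this space is the orthogonal sum
of $\cP_n$ and $\cP_{n-1}$. Therefore
\begin{equation}\label{eq:split}
K_n=R_n+R_{n-1}.
\end{equation}

\begin{prp}\label{prp:ball}
Let $m\ge0$, and let $\theta\in[0,\pi]$ be the angle between $u,v\in\SS^d$. Then
\begin{equation}\label{eq:ball}
R_m(u,v)=\frac{(m+1)\cdots(m+d)}{2(2\pi)^d}
\int_B(\cos\theta+\ii s_1\sin\theta)^m\,ds .
\end{equation}
\end{prp}

\begin{proof}
Write points of $\R^{d+1}$ as $(z,t)\in\R^d\times\R$, let $\mathbf{e}=(0,1)$ be
the north pole, and define $G\in\cP_m$ by
\[
G(z,t)=\int_B(t+\ii s\cdot z)^m\,ds .
\]
For $1\le j\le d$, the divergence theorem in the variable $s$ gives
\[
\ii(m+1)\,z_jG(z,t)
=\int_B\frac{\partial}{\partial s_j}(t+\ii s\cdot z)^{m+1}\,ds
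=\int_{\partial B}s_j\,(t+\ii s\cdot z)^{m+1}\,dS(s),
\]
where $dS$ is surface measure (counting measure if $d=1$). The last integrand is
harmonic in $(z,t)$, because its Laplacian contains the factor $1-|s|^2$. Thus
$z_jG\in\cY_{m+1}$, and so $z_jG$ is orthogonal to $\cP_{m-1}$ by
Lemma~\ref{lem:dec}.

Now let $p\in\cP_m$ vanish at $\mathbf{e}$. It has no $t^m$ term, so
$p=\sum_jz_jq_j$ with $q_j\in\cP_{m-1}$, and
\[
\langle p,G\rangle=\sum_{j=1}^d\langle q_j,z_jG\rangle=0 .
\]
Hence $G$ is orthogonal to the hyperplane $\{p\in\cP_m:p(\mathbf{e})=0\}$. So is
$R_m(\cdot,\mathbf{e})$, and the two are therefore proportional. Comparing
$G(\mathbf{e})=V_d$ with \eqref{eq:diag}, we find
\[
R_m(u,\mathbf{e})=\frac{1}{\omega_dV_d}\binom{m+d}{d}G(u).
\]
By $O(d+1)$-invariance we may assume that $v=\mathbf{e}$ and
$u=(\sin\theta,0,\dots,0,\cos\theta)$. Then \eqref{eq:const} turns the last
identity into \eqref{eq:ball}.
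\end{proof}

\section{Scaling limits of harmonic ensembles}\label{sec:limit}

By rotation invariance, we lose nothing by working at the north pole. We
identify its tangent space with $\R^d$. The exponential map and the surface
measure are then given, for $|x|<\pi$, by
\begin{equation}\label{eq:exp}
\exp(x)=\Big(\frac{\sin|x|}{|x|}\,x,\ \cos|x|\Big),\qquad
\exp^*\sigma=w(x)\,dx,\quad w(x)=\Big(\frac{\sin|x|}{|x|}\Big)^{d-1}.
\end{equation}

\begin{prp}\label{prp:kernel}
As $n\to\infty$, uniformly for $x,y$ in any compact subset of $\R^d$,
\[
\frac1{n^d}K_n\big(\exp(x/n),\exp(y/n)\big)
=\frac1{(2\pi)^d}\int_Be^{\ii s\cdot(x-y)}\,ds+O(n^{-1}).
\]
\end{prp}

\begin{proof}
Put $r=|x-y|$. Since $\exp(x/n)=\mathbf{e}+(x,0)/n+O(n^{-2})$, the chord between
$\exp(x/n)$ and $\exp(y/n)$ has length $r/n+O(n^{-2})$. The same estimate
follows for the angle $\theta$ between them. Thus for $m\in\{n-1,n\}$, uniformly
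in $s\in B$,
\[
(\cos\theta+\ii s_1\sin\theta)^m
=\Big(1+\frac{\ii s_1r}{n}+O(n^{-2})\Big)^m
=e^{\ii s_1r}+O(n^{-1}).
\]
Also $(m+1)\cdots(m+d)=n^d(1+O(n^{-1}))$. Insert these estimates into
\eqref{eq:ball} and add the two terms of \eqref{eq:split}. By the rotation
invariance of $B$, we may replace $s_1r$ with $s\cdot(x-y)$ in the integral.
\end{proof}

Fix $\eps>0$. Let $\eta_n^{(\eps)}$ be the image under $\exp^{-1}$ of the points
of $\xi_n$ at geodesic distance less than $\eps$ from $\mathbf{e}$. Almost surely
$-\mathbf{e}$ is not a point of $\xi_n$, so we may assume that $\eps\le\pi$. Let
$S_n$ denote the dilation $\sum_j\delta_{x_j}\mapsto\sum_j\delta_{nx_j}$.

\begin{thm}[Katori--Shirai \cite{KS20}]\label{thm:main}
For every $d\ge1$ and $\eps>0$, the process $S_n(\eta_n^{(\eps)})$ converges
weakly, as $n\to\infty$, to the DPP on $\R^d$ associated with Lebesgue measure
and the kernel
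\[
K^{(d)}(x,y)=\frac{1}{(2\pi)^d}\int_Be^{\ii s\cdot(x-y)}\,ds
=\frac{J_{d/2}(|x-y|)}{(2\pi|x-y|)^{d/2}} .
\]
\end{thm}

\begin{proof}
Make the change of variables $u=\exp(x/n)$ in the correlation functions of
$\xi_n$. By \eqref{eq:exp}, $S_n(\eta_n^{(\eps)})$ is the DPP associated with
Lebesgue measure and the kernel
\[
L_n(x,y)=\frac{\sqrt{w(x/n)\,w(y/n)}}{n^d}\,K_n\big(\exp(x/n),\exp(y/n)\big)
\quad\text{for }|x|,|y|<n\eps,
\]
with $L_n=0$ elsewhere. Since $w$ is continuous and $w(0)=1$,
Proposition~\ref{prp:kernel} shows that $L_n$ converges to the Fourier integral
uniformly on compact sets. Lemma~\ref{lem:conv} gives the weak convergence.

It remains to check the classical identity between the two forms of the kernel.
The odd moments of $s_1$ over $B$ vanish. Slicing the ball and evaluating a Beta
integral, with $V_0=1$, we get
\[
\int_Bs_1^{2k}\,ds=V_{d-1}\int_{-1}^1\tau^{2k}(1-\tau^2)^{(d-1)/2}\,d\tau
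=\frac{\pi^{d/2}\,(2k)!}{4^k\,k!\,\Gamma(k+d/2+1)} .
\]
Expanding the exponential and comparing with \eqref{eq:bessel}, we obtain
\[
\int_Be^{\ii s_1r}\,ds
=\pi^{d/2}\sum_{k\ge0}\frac{(-1)^k(r/2)^{2k}}{k!\,\Gamma(k+d/2+1)}
=\Big(\frac{2\pi}{r}\Big)^{d/2}J_{d/2}(r).
\]
Take $r=|x-y|$ and divide by $(2\pi)^d$.
\end{proof}

\begin{rem}\label{rem:laplace}
This remark is not used above. Laplace's integral for the Gegenbauer polynomials
\cite[Eq.~(18.10.4)]{NIST10} identifies the right-hand side of \eqref{eq:ball}
with $\omega_d^{-1}C_m^{(d+1)/2}(\cos\theta)$. Thus \eqref{eq:split} is the
identity
\[
\omega_dK_n=C_n^{(d+1)/2}+C_{n-1}^{(d+1)/2},
\]
which is obtained in \cite{KS20} from a recurrence, as an intermediate step
towards the Jacobi polynomial. Its two summands are the kernels of the even and
the odd polynomials of degree at most $n$, in one order or the other, and each
contributes one half of $K^{(d)}$.
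\end{rem}

\end{document}
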